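# Repellors and Adaptive Learning Rates in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell et al. (2021) give a three-action Newcomblike bandit, the Repellor Problem, to show that value-based agents with one learning rate for all actions can fail to converge. We determine how far this extends when the rate may depend on the history. With bounded, non-degenerate reward noise, the Repellor Problem itself can be learned: a softmax agent with a suitably tuned Robbins–Monro rate converges almost surely. We then construct a five-action problem that defeats every rule for choosing a common rate. This holds for all agents that keep updating and satisfy the greediness, accuracy and sensitivity conditions of Bell et al. Five actions is the minimum among noisy problems whose only ratifiable policy is uniform and whose reward Jacobian there is invertible. No example with a uniform ratifiable policy and noisy, differentiable rewards survives if the rewards take finitely many values, or if the rate may also depend on the action.

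## 1 Introduction

In a Newcomblike decision process (NDP), rewards can depend on the agent's policy as well as on its action. Bell et al. (2021) show that a value-based agent can converge only to a ratifiable policy, and that every continuous NDP has one. Their Repellor Problem shows that such a policy may still be out of reach. Its only ratifiable policy is uniform, and near that policy an action becomes more attractive as it is played more often. Reward noise moves the agent off the uniform policy, and learning then amplifies the deviation.

Their non-convergence result (Theorem 6) is stated for a learning rate that is constant across actions. Its proof uses updates of order $1/t$. It is natural to hope that this is only a convenience, since a single rate, chosen before the action is drawn, cannot change the direction of the expected update.

We show that it is more than that. The rate also sets the size of the noise, and noise proportional to the current error can shrink the error on almost every path. For a uniform ratifiable policy, with bounded noisy rewards whose means are differentiable there, we prove the following.

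- If there are at most two unstable directions, a softmax agent with a history-dependent common rate converges almost surely (Theorem 1). This covers the Repellor Problem. It also covers every four-action problem with an invertible Jacobian and no other ratifiable policy (Corollary 2).
- There is an explicit five-action problem in which no admissible agent converges (Theorem 3). Admissibility is defined in Section 2 and places no restriction on the speed, monotonicity or history-dependence of the common rate.
- Three unstable directions can already exclude convergence to the uniform policy (Theorem 4).
- With finitely many reward values, or with action-dependent rates, the uniform policy can be learned for any number of actions (Theorem 5).

Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Bandit NDPs

A *bandit NDP* has actions $1,\dots,k$, with $k\ge2$, and a reward distribution $R(a,\pi)$ for each action $a$ and each policy $\pi$ in the simplex $\Delta$. We assume that these distributions are supported in some interval $[-B,B]$ and are weakly continuous in $\pi$. Let $q(\pi)\in\mathbb R^k$ be the vector of mean rewards. A policy $\pi$ is *ratifiable* if it is supported on $\arg\max_a q_a(\pi)$.

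Write $u$ for the uniform policy, $H=\{x\in\mathbb R^k:\sum_a x_a=0\}$, and $P$ for the orthogonal projection onto $H$. The Euclidean norm is $|\cdot|$.

We call an NDP *centred* if $u$ is ratifiable, $q$ is differentiable at $u$, and every $R(a,u)$ has positive variance. Then $q(u)=v\mathbf 1$ for some $v$. The *Jacobian* is $J=P\,Dq(u):H\to H$. The *unstable dimension* is the number of eigenvalues of $J$ with non-negative real part, counted with multiplicity.

The Repellor Problem has three cyclically indexed actions and mean rewards
$$q_a(\pi)=\pi(a+1)+4\cdot13^3\,\pi(a)\prod_b\big(\pi(b)-\tfrac14\big)_+ .$$
It is centred for any reward distributions as above that have these means and positive variances at $u$.

### 2.2 Agents

At time $t=1,2,\dots$, an agent uses its history $\mathcal F_t$ to choose a policy $\pi_t$ and rates $\alpha_t(a)\in[0,1]$. It then draws $a_t\sim\pi_t$, receives $r_t\sim R(a_t,\pi_t)$, and updates
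$$Q_{t+1}(a)=Q_t(a)+\alpha_t(a)\,\mathbf 1[a_t=a]\,\big(r_t-Q_t(a)\big).$$
The initial vector $Q_1$ is arbitrary. After enlarging $B$, all Q-values lie in $[-B,B]$. We write $x_t=PQ_t$ for the relative Q-values.

An agent is *admissible* if it has the following four properties.

1. **Common rate.** The rate $\alpha_t(a)=\alpha_t$ does not depend on $a$, and almost surely $\alpha_t>0$ infinitely often.
2. **Greedy in the limit.** For every $\delta>0$, $\mathbb P(Q_t(a_t)\le\max_aQ_t(a)-\delta)\to0$.
3. **Accurate in the limit.** Almost surely, if $\pi_t\to\pi$ then $Q_t\to q(\pi)$.
4. **Sensitive.** Almost surely, if $\pi_t(a)$ and $\pi_t(b)$ have positive limits, then there are $M_t\to\infty$ with $\pi_t(a)-\pi_t(b)=M_t\,(Q_t(a)-Q_t(b))$ for all large $t$.

Properties 2 and 3 are the hypotheses of Theorem 2 of Bell et al. Property 4 is condition (2) of their Theorem 6, written so as to allow ties.

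We say that $u$ is *learnable* if some agent has properties 2–4 and, almost surely,

- $\pi_t\to u$;
- for all large $t$, $\pi_t$ is the softmax policy $\pi_t(a)\propto\exp(Q_t(a)/\beta_t)$ with $\beta_t=1/\log t$;
- the Robbins–Monro conditions hold for every action:

$$\sum_t\alpha_t(a)\mathbf 1[a_t=a]=\infty,\qquad \sum_t\alpha_t(a)^2<\infty. \tag{1}$$

Such an agent takes every action infinitely often. If it has a common rate, it is admissible.

## 3 Convergence in the Repellor Problem

**Theorem 1.** *In a centred NDP of unstable dimension at most two, $u$ is learnable with a common rate. In particular, this holds in every centred NDP with three actions, including the Repellor Problem.*

This agent meets all the stated hypotheses of Theorem 6 of Bell et al. That theorem therefore cannot be read as covering history-dependent rates, even under (1). We do not dispute it for rates of order $1/t$.

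The agent alternates between two kinds of update. For a bounded number of steps it uses rates proportional to the current error. Noise dominates these steps, and we arrange for it to decrease the expected logarithm of the error. It then takes many very small steps, which let the error grow by a bounded factor but supply the divergent sum in (1).

Two dimensions are the borderline case, because $\log|z|$ is harmonic in the plane and the variance of the noise does not help. We use a higher moment instead. A suitable one always exists because Q-learning updates only one coordinate at a time.

A fourth action gives room for three unstable directions, but uniqueness of the ratifiable policy then forces a stable one.

**Corollary 2.** *Suppose a centred NDP has at most four actions, $u$ is its only ratifiable policy, and $J$ is invertible. Then $u$ is learnable with a common rate.*

## 4 Non-convergence for every common learning rate

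**The Five-Action Repellor.** The actions are the residues modulo 5. Action $a$ under policy $\pi$ yields
$$\pi(a+1)+K(\pi)\,\pi(a)+\eta,\qquad K(\pi)=10\prod_b\big(5\pi(b)\big),$$
where $\eta$ is drawn independently and uniformly from $[-1,1]$.

**Theorem 3.** *The Five-Action Repellor is centred, $u$ is its only ratifiable policy, and $J$ is invertible. For every admissible agent, $\pi_t$ almost surely fails to converge.*

Thus "four" is best possible in Corollary 2. So is "two" in Theorem 1.

**Theorem 4.** *There is a centred four-action NDP of unstable dimension three in which $\mathbb P(\pi_t\to u)=0$ for every admissible agent.*

The pure policies are also ratifiable in that example, so it is consistent with Corollary 2.

Theorem 3 needs both the common rate and an assumption on the noise.

**Theorem 5.** *In every centred NDP, $u$ is learnable if the rates may depend on the action. If every $R(a,u)$ has finite support, then $u$ is learnable with a common rate.*

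For instance, the Five-Action Repellor becomes learnable with a common rate if its uniform noise is replaced by a fair $\pm1$ coin.

## 5 Related work

Our five-action example uses the design of Bell et al. (2021): a cyclic term removes other ratifiable policies, and a self-reinforcing term repels from $u$. The non-convergence argument is different, since their Lemma 13 requires increments of a prescribed size.

Avoidance of unstable equilibria by stochastic approximation was studied by Pemantle (1990), Brandière and Duflo (1996) and Tarrès (2000). The most general results we know are those of Raimond and Tarrès (2023). Their discrete-time theorems use deterministic step sequences, and their continuous-time theorems compare the remaining quadratic variation with a deterministic function. Theorems 3 and 4 need no such comparison, at the price of assumptions on the dimension and the noise. Theorems 1 and 5 show that assumptions of both kinds are necessary.

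Stabilisation by multiplicative noise is classical (Arnold et al., 1983), and Ziyin et al. (2022) show that it can draw stochastic gradient descent to a local maximum. The one-dimensional case of Lemma 8 below is this familiar effect. Peres et al. (2013) study walks that choose adaptively among finitely many step distributions. We borrow their use of $|x|^{-\gamma}$ as a supermartingale, and the small-step part of Lemma 9 is essentially their trace calculation. Here the agent may also take steps as large as its distance from the target, which requires a further inequality.

Bowling and Veloso (2002) use variable learning rates to obtain convergence in games. There the players have separate rates, which change the direction of the joint expected update.

## 6 Discussion and further work

For agents that adapt their learning rates, mean rewards do not determine whether a ratifiable policy can be learned. The shape of the noise matters too.

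Our convergent agents are counterexamples rather than practical methods: they are tuned to the environment and may be very slow. We have treated only bandits and only the uniform policy. In particular, Corollary 2 does not address four-action problems with a singular Jacobian or a non-uniform ratifiable policy.

## A Constructing a convergent agent

In this appendix we reduce learnability to a question about random walks without drift. We use one known result.

**Lemma 6.** *If $\pi_t\to u$ almost surely, and the rates lie in $[0,1)$ and satisfy (1) almost surely, then $Q_t\to q(u)$ almost surely.*

*Proof.* This is the bandit case of Theorem 11 of Bell et al. (2021), which rests on Singh et al. (2000). ∎

Fix a centred NDP. Let $a$ be a uniformly random action, let $\eta$ have conditional law $R(a,u)-v$, and put $\xi=\eta\,Pe_a$. Let $H=U\oplus W$, where both subspaces are $J$-invariant and all eigenvalues on $W$ have negative real part. We allow $W=\{0\}$. Let $\Pi$ be the projection onto $U$ along $W$.

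A *plan* of length $n$ is a list of continuous maps $h_j:U^{j+1}\to[0,\infty)^k$ for $0\le j<n$. Given $X_0\in H$, it defines the walk
$$X_{j+1}=X_j+h_j(\Pi X_0,\dots,\Pi X_j)_{a_j}\,\xi_j,$$
where the $(a_j,\xi_j)$ are independent copies of $(a,\xi)$. The plan is *common* if the $k$ coordinates of each $h_j$ agree.

We call $U$ *shrinkable* if there is $\kappa>0$ with the following property: for every $\varepsilon>0$, some plan achieves $\mathbb E|\Pi X_n|^\kappa\le\varepsilon$ for all $X_0$ with $|\Pi X_0|\le1$.

**Lemma 7.** *If $U$ is shrinkable, then $u$ is learnable. If common plans suffice, then $u$ is learnable with a common rate.*

*Proof.* Constants $C$ may depend on the NDP and on the choices in Step 1.

**Step 1: an idealised cycle.** Put $A=J/k^2$. Choose $\tau>0$ such that $|e^{\tau A}w|\le|w|/4$ on $W$, and let $\Lambda$ be the operator norm of $e^{\tau A}$ on $U$. Fix a plan whose $\varepsilon$ satisfies $2^{-\kappa}+\Lambda^\kappa\varepsilon<1$.

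When $|\Pi X_0|\le1$, continuity of the $h_j$ and boundedness of $\xi$ show that the plan moves the $W$-component by at most a constant $L\ge1$. Define
$$\|x\|=\max\big(|\Pi x|,\ |x-\Pi x|/L\big).$$
If $\|X_0\|\le1$, the $W$-component of $e^{\tau A}X_n$ has length at most $L/2$. Hence, for some $\lambda<1$,
$$\sup_{\|X_0\|\le1}\mathbb E\max\big(\|e^{\tau A}X_n\|,\tfrac12\big)^\kappa\le2^{-\kappa}+\Lambda^\kappa\varepsilon<\lambda. \tag{2}$$

**Step 2: an actual cycle.** A *cycle* starts at a time $t\ge3$ with a small positive *radius* $\rho\ge\|x_t\|$. Throughout it, the agent plays softmax at temperature $\beta_s=1/\log s$.

For the first $n$ steps, the rates are
$$\alpha_{t+j}=\rho\,h_j(\Pi x_t/\rho,\dots,\Pi x_{t+j}/\rho).$$
Since $|r_s-Q_s(a)|\le2B$, there is a constant $M_0$ such that these rates and the norms $\|x_t\|,\dots,\|x_{t+n}\|$ are at most $M_0\rho$.

Put $M=2+M_0\max_{0\le\sigma\le\tau}\|e^{\sigma A}\|$. The agent next takes $N=\lceil\rho^{-3}\rceil$ steps with common rate $\alpha_s=\tau\beta_s/N$. The cycle is *cut short* as soon as $\|x_s\|>M\rho$. Each of these steps has size $O(\rho^3)$, so for small $\rho$ we have $\|x_s\|\le2M\rho$ throughout the cycle.

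The new radius is $\rho'=\max(\|x_{\rm end}\|,\rho/2)$. It lies in $[\rho/2,2M\rho]$, and it exceeds $2\rho$ if the cycle was cut short.

We claim that there is $\delta>0$ such that
$$\max\big(\rho\log t,\ 1/\log t,\ |Q_t-v\mathbf 1|\big)\le\delta\quad\Longrightarrow\quad\mathbb E\big[(\rho'/\rho)^\kappa\mid\mathcal F_t\big]\le\lambda. \tag{3}$$

Otherwise there is a sequence of starting states violating the conclusion along which the maximum tends to zero. Then $\rho\to0$, and by passing to a subsequence we may assume $x_t/\rho\to X_0$. The following estimates are along this sequence, and are uniform over the steps and outcomes of the cycle.

Put $y_s=x_s/\beta_s$. Then $|y_s|\le C\rho\log(t+n+N)=o(1)$, and so
$$p_s:=\pi_s-u=y_s/k+o(|y_s|).$$
The rates for any action sum to at most $nM_0\rho+\tau\beta_t=o(1)$ over the cycle. Thus $Q_s=v\mathbf 1+o(1)$, and $d_s:=q(\pi_s)-Q_s=o(1)$. In particular, the conditional law of $(a_s,r_s-Q_s(a_s))$ converges weakly to the law of $(a,\eta)$. Since the $h_j$ are continuous, induction on $j$ shows that $(x_t/\rho,\dots,x_{t+n}/\rho)$ converges in law to $(X_0,\dots,X_n)$.

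In the remaining steps, with $\odot$ denoting the coordinatewise product,
$$\begin{aligned}\mathbb E[x_{s+1}-x_s\mid\mathcal F_s]&=\alpha_s\Big(\frac{Pq(\pi_s)-x_s}{k}+P(p_s\odot d_s)\Big)\\&=\alpha_s\big(Ay_s+o(|y_s|)\big)=\frac\tau N\big(Ax_s+o(\rho)\big).\end{aligned}$$
The martingale increments are $O(1/N)$. By Doob's inequality, their largest partial sum has second moment $O(1/N)=o(\rho^2)$. The discrete Gronwall inequality now gives
$$\rho^{-1}\max_l\big\|x_{t+n+l}-e^{\tau lA/N}x_{t+n}\big\|\to0\quad\text{in probability},$$
where $l$ runs to the end of the cycle.

By the choice of $M$, the probability of being cut short tends to zero. So the bounded variable $\rho'/\rho$ converges in law to $\max(\|e^{\tau A}X_n\|,\frac12)$. This contradicts (2) and proves (3).

**Step 3: the agent.** Let $\mu=\lambda^{1/\kappa}$ and let $T$ be a large constant. The agent alternates between warm-ups and attempts, beginning with a warm-up.

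- In a *warm-up* starting at time $t'$, it plays $u$ with rate $1/(t+1)$. The warm-up ends at the first $t_0\ge\max(2t',T)$ with $\|x_{t_0}\|\le t_0^{-1/(4k)}$.
- An *attempt* then runs cycles $i=0,1,\dots$, with starting times $t_i$ and radii $\rho_i$, where $\rho_0=t_0^{-1/(4k)}$. It is abandoned at time $t_i$ if $\rho_i>\rho_0^{1/2}\mu^i$.

Every warm-up ends almost surely. Indeed, if it were continued forever, then conditionally on its start $m_t=\mathbb E(Q_t(a)-v)^2$ would satisfy
$$m_{t+1}\le\Big(1-\frac1{k(t+1)}\Big)m_t+\frac{B^2}{(t+1)^2}.$$
This gives $m_t=O(t^{-1/k})$, so $\mathbb P(\|x_t\|>t^{-1/(4k)})\to0$ by Markov's inequality.

Each warm-up contributes at least $1/2$ to the sum of the rates, and the $j$th attempt has $t_0\ge2^j$.

**Step 4: convergence.** Within an attempt, $\rho_l\ge2^{-l}\rho_0$, so cycle $l$ has at most $n+1+8^lt_0$ steps. At any time $s$ in a cycle $i$ that is actually run, we therefore have
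$$\log s\le\log t_0+C(i+1),\qquad |y_s|\le C\rho_i\log s\le C\,t_0^{-1/(8k)}\mu^i(\log t_0+i+1). \tag{4}$$
Take $T$ large enough that all radii used are as small as Step 2 requires, all rates are below 1, and $\max(\rho_i\log t_i,1/\log t_i)\le\delta$ in every cycle that is run.

The last bound in (4) exceeds a given positive number for only finitely many pairs of an attempt and a cycle. Hence $\pi_t\to u$, however many attempts there are.

The squared rates in cycle $i$ sum to at most $C\rho_i^2\le C\rho_0\mu^{2i}$. This is summable over cycles and attempts. The warm-ups also contribute a finite amount, so $\sum_t\alpha_t(a)^2<\infty$.

We next show that $\sum_t\alpha_t(a)=\infty$. This is clear if there are infinitely many warm-ups. Otherwise the last attempt runs forever, and $\rho_i\le\rho_0$ for large $i$. A cycle that is cut short at least doubles the radius, and any other cycle at most halves it. Thus, for large $i$, at least half of the first $i$ cycles are complete. By (4), a complete cycle $l$ contributes at least $\tau/(\log t_0+C(l+1))$. These terms have infinite sum over any set of indices of lower density at least $1/2$.

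Since $\pi_t(a)\to1/k$, the conditional Borel–Cantelli lemma gives (1). By Lemma 6, $Q_t\to v\mathbf 1$ almost surely. The agent is therefore accurate and greedy in the limit.

**Step 5: there are finitely many attempts.** Let $E_j$ be the event that attempt $j$ is abandoned although $|Q_{t_i}-v\mathbf 1|\le\delta$ at the start of every cycle it ran.

Stop the process $\lambda^{-i}\rho_i^\kappa$ when the attempt is abandoned or this bound first fails. By (3), the stopped process is a non-negative supermartingale. It starts at $\rho_0^\kappa$, and on $E_j$ it exceeds $\rho_0^{\kappa/2}$. As $\rho_0\le2^{-j/(4k)}$, the maximal inequality gives $\mathbb P(E_j)\le2^{-j\kappa/(8k)}$.

Almost surely only finitely many $E_j$ occur. Since $Q_t\to v\mathbf 1$, only finitely many attempts are abandoned, and the agent eventually always plays softmax. From then on,
$$\log\pi_t(a)-\log\pi_t(b)=(Q_t(a)-Q_t(b))\log t.$$
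By the mean value theorem, the agent is sensitive with $M_t\sim(\log t)/k$. If the plan is common, so are all the rates. ∎

## B Proofs of Theorem 1 and Corollary 2

**Lemma 8.** *If $\dim U\le2$, then $U$ is shrinkable by common plans.*

*Proof.* The vector $\zeta=\Pi\xi$ is bounded and has mean zero. Its covariance on $U$ is non-degenerate, because the $Pe_a$ span $H$ and every action has positive reward variance. It suffices to find a continuous $h:U\to[0,\infty)$ for which the walk $Z_{j+1}=Z_j+h(Z_j)\zeta_j$ satisfies
$$\mathbb E|Z_n|^\kappa\le C\lambda_0^n|Z_0|^\kappa\quad\text{for some }\kappa>0,\ \lambda_0<1. \tag{5}$$

Dimension zero is trivial. In dimension one, take $h(z)=\varepsilon|z|$ with $\varepsilon|\zeta|<1$. Each step multiplies $|Z_j|$ by $1\pm\varepsilon\zeta_j$, so the strict Jensen inequality gives (5) with $\kappa=1/2$.

In dimension two, identify $U$ linearly with $\mathbb C$ so that $\zeta$ has identity covariance. Then $\mathbb E\zeta=\mathbb E\zeta^2=0$. With $w_a=\Pi Pe_a$,
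$$\mathbb E\zeta^{2l}=\frac1k\sum_a\mathbb E[\eta^{2l}\mid a]\,w_a^{2l}.$$
By Dirichlet's simultaneous approximation theorem, there is $l\ge1$ for which every non-zero $w_a^{2l}$ has positive real part. So there is a least $m\ge1$ with $\mathbb E\zeta^m\ne0$, and $m\ge3$. After rotating the coordinate, we may assume that
$$c:=(-1)^{m+1}\mathbb E\zeta^m/m>0.$$

Let $z=|z|e^{i\theta}\neq0$, and let $z'=z+s|z|\zeta$ with $s$ small. Then $\log(z'/z)=\log(1+s\zeta e^{-i\theta})$. The real part of the power series gives
$$\mathbb E\log|z'|-\log|z|=c\,s^m\cos m\theta+O(s^{m+1}).$$
The imaginary part $\theta'-\theta$ is $O(s)$, with mean $O(s^3)$ and second moment $s^2+O(s^3)$. Hence, for a smooth periodic function $g$,
$$\mathbb Eg(\theta')-g(\theta)=\tfrac12s^2g''(\theta)+O(s^3).$$
Both errors are uniform in $\theta$.

We take larger steps at the angles where the logarithm tends to fall. Set
$$b(\theta)=(2-\cos m\theta)^{1/(m-2)},\qquad h(z)=\varepsilon\,b(\theta)\,|z|,\qquad h(0)=0,$$
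$$g(\theta)=\frac{4c}{m^2}\cos m\theta-\frac{c}{4m^2}\cos2m\theta,\qquad V(z)=\log|z|+\varepsilon^{m-2}g(\theta).$$
With $s=\varepsilon b(\theta)$, the two expansions yield
$$\begin{aligned}\mathbb EV(z')-V(z)&=\varepsilon^mb^2\Big[c\,(2-\cos m\theta)\cos m\theta+\tfrac12g''(\theta)\Big]+O(\varepsilon^{m+1})\\&=-\tfrac c2\,\varepsilon^mb^2+O(\varepsilon^{m+1}).\end{aligned}$$

Since $b\ge1$, we can fix $\varepsilon$ so small that the increments of $V$ are bounded and have uniformly negative mean. For small $\kappa>0$, it follows that $\mathbb Ee^{\kappa(V(z')-V(z))}\le\lambda_0<1$ for all $z\neq0$. As $e^{V(z)}$ is within a constant factor of $|z|$, this proves (5). ∎

**Theorem 1 (restated).** *In a centred NDP of unstable dimension at most two, $u$ is learnable with a common rate.*

*Proof.* Let $U$ and $W$ be the spectral subspaces of $J$ for the eigenvalues with non-negative and negative real part, respectively. Apply Lemmas 8 and 7. With at most three actions, the hypothesis holds because $\dim H\le2$. ∎

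**Corollary 2 (restated).** *The same conclusion holds in a centred NDP with at most four actions if $u$ is the only ratifiable policy and $J$ is invertible.*

*Proof.* Only $k=4$ remains, and we use a standard degree argument. Let $\Gamma$ be the nearest-point projection from $\mathbb R^k$ onto $\Delta$. A policy $\pi$ is ratifiable exactly when $\pi=\Gamma(\pi+q(\pi))$. Define a continuous map $G:H\to H$ by
$$G(y)=u+y-\Gamma(\pi+q(\pi)),\qquad\text{where }\pi=\Gamma(u+y).$$
Its only zero is $0$. Since $G(y)-y$ is bounded, $G$ has degree one on a large ball.

Near zero, $G(y)=-Pq(u+y)=-Jy+o(|y|)$, so $\det(-J)>0$. As $\dim H=3$, we get $\det J<0$. Thus $J$ has a negative real eigenvalue, and Theorem 1 applies. ∎

## C Proofs of Theorems 3 and 4

We first find a function of the relative Q-values that is a supermartingale whatever the size of the step. Put
$$g_k(z)=(k-2)\log(1+z^2)+\log|1-z^2|.$$
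Call a real random variable $\eta$ *$k$-diffuse* if it is bounded and symmetric, has a bounded density, and satisfies $\mathbb Eg_k(s\eta)>0$ for every $s>0$.

**Lemma 9.** *Let $k\ge4$ and let $\eta$ be $k$-diffuse. There are $\gamma,\varepsilon>0$ with the following property. Suppose $x\in H\setminus\{0\}$, $\pi\in\Delta$ and $d\in\mathbb R^k$ satisfy*
$$|\pi-u|\le\varepsilon,\qquad|d|\le\varepsilon,\qquad\sum_a\pi(a)\,d_ax_a\ge0. \tag{6}$$
*Then, for every $\alpha\ge0$,*
$$\sum_a\pi(a)\,\mathbb E\big|x+\alpha(\eta+d_a)Pe_a\big|^{-\gamma}\le|x|^{-\gamma}.$$

*Proof.* By scaling, assume $|x|=1$. The vectors $Pe_a$ have common length $\ell=\sqrt{1-1/k}$. Put $f_a=Pe_a/\ell$, $s=\alpha\ell$ and $c_a=\langle x,f_a\rangle=x_a/\ell$. Then
$$\frac1k\sum_ac_a^2=\frac1{k-1}. \tag{7}$$
For $0<\gamma\le1/2$, let $\varphi_\gamma(z)=(1-|z|^{-\gamma})/\gamma$, and let $\varphi_0(z)=\log|z|$. We need to show that
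$$\Psi:=\sum_a\pi(a)\,\mathbb E\,\varphi_\gamma\big(x+s(\eta+d_a)f_a\big)\ge0.$$

*Small steps.* Let $\sigma^2=\mathbb E\eta^2$. Uniformly in $x$, $\pi$, $|d|\le1$ and $\gamma\in[0,1/2]$, Taylor expansion gives
$$\Psi=s\sum_a\pi(a)d_ac_a+\frac{s^2}2\sum_a\pi(a)(\sigma^2+d_a^2)\big(1-(2+\gamma)c_a^2\big)+O(s^3).$$
The first sum is non-negative by (6). At $\pi=u$ and $d=0$, the second sum is at least $\sigma^2/6$, by (7) and $k\ge4$. So there is $s_0>0$ such that, for all small $\varepsilon$ and all $\gamma\in[0,1/2]$, we have $\Psi\ge0$ whenever $s\le s_0$.

*Large steps.* Let $D$ bound the density of $\eta$. The norm $|x+s(\eta+d_a)f_a|$ is at least $|c_a+s(\eta+d_a)|$, which is at most $r$ with probability at most $2Dr/s$. Comparison with a uniform variable on $[0,s/(2D)]$ gives
$$\mathbb E\big|x+s(\eta+d_a)f_a\big|^{-\nu}\le\frac{(2D/s)^\nu}{1-\nu}\qquad(0<\nu<1). \tag{8}$$
Since $4^{-\gamma}\le1-\gamma$ on $[0,1/2]$, we get $\Psi\ge0$ for $s\ge8D$ and $0<\gamma\le1/2$.

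*Intermediate steps.* Let $s\in[s_0,8D]$. On bounded sets, $|\varphi_\gamma(z)|\le C(1+|z|^{-2/3})$ uniformly in $\gamma\in[0,1/2]$. So (8) with $\nu=3/4$ gives uniform integrability, and $\Psi$ is jointly continuous in $(\gamma,x,s,\pi,d)$, including at $\gamma=0$. By compactness, it suffices to prove that $\Psi>0$ when $\gamma=0$, $\pi=u$ and $d=0$.

Write $w=s^2\eta^2$. Symmetry of $\eta$ and concavity of the logarithm give
$$\begin{aligned}\mathbb E\log|x+s\eta f_a|&=\tfrac14\,\mathbb E\log\big((1-c_a^2)(1+w)^2+c_a^2(1-w)^2\big)\\&\ge\tfrac12\,\mathbb E\big[(1-c_a^2)\log(1+w)+c_a^2\log|1-w|\big].\end{aligned}$$
Averaging over $a$ and using (7), we obtain $\Psi\ge\mathbb Eg_k(s\eta)/(2k-2)>0$. ∎

**Lemma 10.** *The uniform distribution on $[-1,1]$ is 5-diffuse. For large $L$, the distribution on $[-L,L]$ with density proportional to $1/(1+\eta^2)$ is 4-diffuse.*

*Proof.* In this proof, $\pi$ denotes the number. We use two facts about $g_k$ for $k\ge4$.

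- On $[0,1)$, $g_k$ is a concave function of $z^2$ that starts at zero with positive slope and tends to $-\infty$. It is therefore first positive and then negative. So its integral over $[0,T]$ against a positive weight is positive for every $T\in(0,1]$, provided it is positive for $T=1$.
- For $z>1$, $g_k(z)\ge\log(2^{k-1}(z-1))$. So the negative part of $g_k$ has integral at most $2^{1-k}$ over $(1,\infty)$.

Direct integration gives
$$\int_0^1g_5(z)\,dz=5\log2+\frac{3\pi}2-8>\frac1{16},\qquad\int_0^1\frac{g_4(z)}{z^2}\,dz=\pi-4\log2>\frac18.$$
Hence both $\int_0^Tg_5$ and $I(T):=\int_0^Tg_4(z)z^{-2}\,dz$ are positive for all $T>0$. For uniform $\eta$ we have $\mathbb Eg_5(s\eta)=s^{-1}\int_0^sg_5$, which proves the first claim.

For the second claim, $\mathbb Eg_4(s\eta)$ is a positive multiple of $\int_0^Tg_4\,\omega$, where $T=sL$ and $\omega(z)=1/(s^2+z^2)$. There are three cases.

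- If $T\le3/4$, the integrand is positive, since $g_4(3/4)=\log(4375/4096)>0$.
- If $3/4\le T\le4$, then $s\le4/L$. By dominated convergence, the integral tends to $I(T)$ as $L\to\infty$, uniformly in $T$. It is therefore positive for large $L$.
- Let $T\ge4$. For $z\ge3/4$ we have $g_4(z)\ge\log(4|1-z|)$, so the negative part contributes at most $\frac12\omega(3/4)$. On $[2,4]$ we have $g_4\ge\log75>4$ and $\omega(z)\ge\frac9{16}z^{-2}\omega(3/4)$. This interval contributes at least $\frac9{16}\omega(3/4)$, so the integral is positive. ∎

Say that $x\in H$ is *ordered like* a policy $\pi$ if $(x_a-x_b)(\pi(a)-\pi(b))\ge0$ for all $a,b$. In that case one permutation sorts both $x$ and $p=\pi-u$. Also, every $y\in H$ satisfies $|y|\le\frac{\sqrt k}2(\max y-\min y)$. Keeping only the extreme pair in the following sum therefore gives
$$\langle x,p\rangle=\frac1k\sum_{a<b}(x_a-x_b)(p_a-p_b)\ge\frac4{k^2}|x||p|. \tag{9}$$

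**Lemma 11.** *Consider a centred NDP with $k\ge4$ and rewards $q_a(\pi)+\eta$, where $\eta$ is $k$-diffuse. Suppose that $\langle x,q(\pi)\rangle\ge\frac12|x||\pi-u|$ whenever $\pi$ is sufficiently close to $u$ and $x\in H$ is ordered like $\pi$. Then $\mathbb P(\pi_t\to u)=0$ for every admissible agent.*

*Proof.* Put $p_t=\pi_t-u$ and $d_t=q(\pi_t)-Q_t$, so that
$$x_{t+1}=x_t+\alpha_t\big(\eta_t+d_t(a_t)\big)Pe_{a_t}.$$
Call $t$ *good* if $(x_t,\pi_t,d_t)$ satisfies (6).

On the event $\pi_t\to u$, accuracy gives $d_t\to0$ and $x_t\to0$. By sensitivity, for large $t$ the vector $x_t$ is ordered like $\pi_t$ and $|x_t|\le|p_t|/4$. Then
$$\begin{aligned}\sum_a\pi_t(a)d_t(a)x_t(a)&=\frac{\langle x_t,q(\pi_t)\rangle-|x_t|^2}{k}+\sum_ap_t(a)d_t(a)x_t(a)\\&\ge|x_t||p_t|\Big(\frac1{4k}-|d_t|\Big).\end{aligned}$$
So all large times are good. Moreover, $x_{t+1}\ne0$ almost surely whenever $\alpha_t>0$, because $\eta$ has a density. Thus $x_t\neq0$ infinitely often.

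Up to a null set, the event $\pi_t\to u$ is therefore contained in the union over $T$ of the events
$$F_T=\{x_T\ne0,\ \text{all }t\ge T\text{ are good},\ x_t\to0\}.$$
Fix $T$ and work on $\{x_T\neq0\}$. Stop the process $(|x_T|/|x_t|)^\gamma$, $t\ge T$, at the first time that is not good. By Lemma 9, it is a non-negative supermartingale, so it is almost surely bounded. On $F_T$ it tends to infinity. Hence $\mathbb P(F_T)=0$. ∎

**Theorem 3 (restated).** *The Five-Action Repellor is centred, $u$ is its only ratifiable policy, and $J$ is invertible. For every admissible agent, $\pi_t$ almost surely fails to converge.*

*Proof.* Let $S$ be the cyclic shift, so that $q(\pi)=S\pi+K(\pi)\pi$. The NDP is clearly centred. Its Jacobian is $S+10I$ on $H$, which is invertible because $S$ is an isometry.

Let $\pi$ be ratifiable. If some action has probability zero, then $K(\pi)=0$ and $q_a(\pi)=\pi(a+1)$. The largest mean reward is positive, so the support of $\pi$ is closed under $a\mapsto a+1$, a contradiction. Thus $\pi$ has full support and $q(\pi)$ is a constant vector. For $p=\pi-u$, this means $Sp=-K(\pi)p$. Hence $p=S^5p=-K(\pi)^5p$, and $p=0$.

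Any limit policy is almost surely ratifiable. This is Theorem 2 of Bell et al., and we recall the reason. Greediness and boundedness give
$$\mathbb E\sum_a\pi_t(a)\big(\max_bQ_t(b)-Q_t(a)\big)\to0.$$
Where $\pi_t\to\pi$, accuracy makes the sum converge to $\sum_a\pi(a)(\max_bq_b(\pi)-q_a(\pi))$. By Fatou's lemma, this limit vanishes almost surely.

It remains to exclude the limit $u$. If $x$ is ordered like $\pi$ and $p=\pi-u$, then (9) gives
$$\langle x,q(\pi)\rangle=\langle x,Sp\rangle+K(\pi)\langle x,p\rangle\ge\Big(\frac{4K(\pi)}{25}-1\Big)|x||p|.$$
The coefficient tends to $3/5$ as $\pi\to u$. Lemmas 10 and 11 complete the proof. ∎

**Theorem 4 (restated).** *There is a centred four-action NDP of unstable dimension three in which $\mathbb P(\pi_t\to u)=0$ for every admissible agent.*

*Proof.* Let action $a$ yield $10\pi(a)+\eta$, with $\eta$ the 4-diffuse noise of Lemma 10. This NDP is centred, and $J=10I$ on the three-dimensional space $H$. By (9), $\langle x,q(\pi)\rangle\ge\frac52|x||\pi-u|$ whenever $x$ is ordered like $\pi$. Apply Lemma 11. ∎

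## D Proof of Theorem 5

**Theorem 5 (restated).** *In every centred NDP, $u$ is learnable if the rates may depend on the action. If every $R(a,u)$ has finite support, then $u$ is learnable with a common rate.*

*Proof.* We apply Lemma 7 with $U=H$ and $W=\{0\}$.

For the first claim, use $h(x)_a=\varepsilon|x_a-x_k|$ at every step, with $\varepsilon|\eta|<1$. For $a<k$, the difference $x_a-x_k$ changes only when action $a$ is drawn. Its absolute value is then multiplied by $1\pm\varepsilon\eta$. By the strict Jensen inequality, the expectation of $|x_a-x_k|^{1/2}$ contracts by a fixed factor at each step. Since $\max_{a<k}|x_a-x_k|$ is a norm on $H$, the space $H$ is shrinkable with $\kappa=1/2$.

For the second claim, each $R(a,u)-v$ has mean zero, positive variance and finite support, so it has an atom $\eta_a>0$. Starting from $x$, run a block of $k$ steps whose $a$th step uses the common value $(\max_bx_b-x_a)/\eta_a$.

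With a fixed probability $p_0>0$, the $a$th step draws action $a$ and noise $\eta_a$ for every $a$. The total displacement is then
$$\sum_a\big(\max_bx_b-x_a\big)Pe_a=-x,$$
so $X_k=0$. In every case $|X_k|\le C|x|$ for a constant $C$. Hence
$$\mathbb E|X_k|^\kappa\le(1-p_0)\,C^\kappa|x|^\kappa,$$
and $(1-p_0)C^\kappa<1$ for small $\kappa>0$. Concatenating blocks shows that $H$ is shrinkable by common plans. ∎
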